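# A short proof of the regret bound for Interleaved Filter

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yue, Broder, Kleinberg and Joachims showed that their Interleaved Filter algorithm for the $K$-armed dueling bandits problem has expected regret $\mathcal O(K\log T/\epsilon_{1,2})$. We give a short, self-contained proof for the same algorithm, parameters and assumptions. The original analysis couples the sequence of incumbents to an auxiliary random walk. We instead show that the number $M$ of matches satisfies $\mathbf E[M]\le 5K+\frac12\mathbf E[M]$, whether or not the algorithm makes mistakes. The rest follows from one application of Hoeffding's inequality. The method also sharpens the bound to $\mathcal O(\sum_{j\ge2}\log T/\epsilon_{1,j})$.

*Keywords:* Online learning, Dueling bandits, Interleaved Filter

## 1. Introduction

In the dueling bandits problem, a learner repeatedly picks two of $K$ bandits and sees only which one wins a noisy comparison. It is charged according to how easily the best bandit would have beaten its choices. The model suits applications such as the evaluation of search engines, where users reveal preferences more reliably than scores.

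Yue, Broder, Kleinberg and Joachims [13] introduced the $K$-armed problem together with an algorithm, Interleaved Filter (IF). Their main theorem bounds its expected regret over $T$ steps by $\mathcal O(K\log T/\epsilon_{1,2})$, where $\epsilon_{1,2}$ is the advantage of the best bandit over the runner-up. A separate lower bound in [13], which we do not revisit, shows that this order is optimal.

IF plays an incumbent against all surviving challengers at once. The main difficulty is to show that it plays only $\mathcal O(K)$ matches in expectation. The original proof follows the whole trajectory of incumbents in a mistake-free execution. It dominates that trajectory by a random walk, using a coupling built from a maximum flow, and then computes the visiting probabilities of the walk.

We need only two facts about a single round. First, a challenger worse than the incumbent leaves the field with probability at least $1/4$, so such challengers account for at most $4K$ matches in expectation. Second, on average at most half of the challengers are better than the next incumbent. After the first round, better challengers therefore account for at most half of all matches in expectation. Hence $\mathbf E[M]\le 4K+K+\frac12\mathbf E[M]$.

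The proof of the main theorem is complete at the end of Section 8 and uses no result of [13].

## 2. Related work

The closest work is [13] and its conference version [12]. The surveys [2,3] describe the result, but we know of no analysis of IF other than that of its authors.

Other algorithms achieve comparable or stronger guarantees. Beat the Mean [14] has a high probability bound and tolerates a relaxed form of transitivity, and replicable variants appear in [4]. RUCB [16] and RMED [8] need only a bandit that beats all others, but their bounds have additive terms at least quadratic in $K$. Saha and Gaillard [9] obtain $\mathcal O(\sum_{j\ge 2}\log T/\epsilon_{1,j})$ under that weaker assumption, by a reduction to Tsallis-INF [15]. The tournament method of Wang and Ding [11] is linear in $K$, but its regret bound depends on the smallest gap between any two bandits. None of these results bounds the regret of IF.

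Our tools are standard. Drawing all outcomes in advance and arguing on one "clean" event is a textbook device [10], and a clean event is used for dueling bandits under the present assumptions in [1]. Linear cost through geometric shrinkage is familiar from Hoare's selection algorithm [6] and from Median Elimination [5]. Section 10 lists the ideas that we take from [13].

## 3. The dueling bandits problem

There are $K\ge2$ bandits $b_1,\dots,b_K$ and a horizon $T\ge K$. In a comparison, $b_i$ beats $b_j$ with probability $\frac12+\epsilon_{i,j}$, independently of the past, where $\epsilon_{i,j}=-\epsilon_{j,i}\in(-\frac12,\frac12)$. The bandits are indexed from best to worst, so that $\epsilon_{i,j}>0$ for $i<j$. The learner does not know this order.

If $b_{i_s}$ and $b_{j_s}$ are compared at step $s$, the **strong regret** is

$$R_T=\sum_{s=1}^T\max\{\epsilon_{1,i_s},\epsilon_{1,j_s}\}.$$

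The **weak regret** has a minimum in place of the maximum. It never exceeds $R_T$, so it is enough to bound $R_T$.

### 3.1. Modeling assumptions

As in [13], we assume **strong stochastic transitivity** and the **stochastic triangle inequality**, which are the left and right halves of

$$\max\{\epsilon_{i,j},\epsilon_{j,k}\}\le\epsilon_{i,k}\le\epsilon_{i,j}+\epsilon_{j,k}\qquad(i<j<k).$$

We use them through two consequences. First, a better bandit does at least as well against every opponent:

$$\epsilon_{j,i}\ge\epsilon_{k,i}\qquad\text{for all } i \text{ and all } j\le k. \tag{1}$$

This is transitivity if $i<j$ or $i>k$, and otherwise $\epsilon_{j,i}\ge0\ge\epsilon_{k,i}$. Second,

$$\max\{\epsilon_{1,i},\epsilon_{1,j}\}\le\epsilon_{1,i}+\max\{\epsilon_{i,j},0\}. \tag{2}$$

This follows from transitivity if $j<i$ and from the triangle inequality if $j>i$.

## 4. Algorithm and main results

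The parameters of [13] are

$$\delta=\frac1{TK^2},\qquad L=\log\frac1\delta,\qquad c_t=\sqrt{\frac{4L}{t}},$$

with natural logarithms. Note that $1<L\le3\log T$. Let $\hat\epsilon_{j,i}(t)$ be the fraction of the first $t$ comparisons between $b_j$ and $b_i$ won by $b_j$, minus $\frac12$. In this notation, Algorithm 2 of [13] reads as follows.

> **Interleaved Filter.** Choose an incumbent $b_i$ at random, let $W$ contain the other bandits, and set $t=0$. While $W\neq\emptyset$:
>
> 1. Increase $t$ by one, and compare $b_i$ once with each member of $W$.
> 2. **Drop** from $W$ every $b_j$ with $\hat\epsilon_{j,i}(t)\le-c_t$.
> 3. If some $b_k\in W$ has $\hat\epsilon_{k,i}(t)\ge c_t$, choose one such $b_k$ uniformly at random, and then:
>    - **prune** from $W$ every $b_j$ with $\hat\epsilon_{j,i}(t)<0$;
>    - **promote** $b_k$: remove it from $W$, discard $b_i$, and set $i=k$ and $t=0$.
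>
> Return the incumbent.

The explore-then-exploit strategy runs IF and then compares the returned bandit with itself for any remaining steps. In the analysis we let IF run to completion, although only the first $T$ comparisons incur regret.

The pseudocode in [13] leaves open the choice among simultaneous winners in step 3. Its analysis treats them symmetrically (see Section 8 and Lemma 12 there), and we have made this explicit. Appendix A shows that the theorem would be false for an arbitrary choice.

**Terminology.** Members of $W$ are **challengers**, and one execution of step 1 is a **sweep**. A **match** consists of the comparisons of one pair, and a **round** consists of the matches of one incumbent. A bandit is **eliminated** when it is dropped, pruned or discarded. We write $M$ for the total number of matches.

**Theorem 1** (Theorem 1 of [13], with explicit constants). *For $T\ge K$, the expected strong and weak regret of explore-then-exploit with IF are at most*

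$$\frac{370\,KL}{\epsilon_{1,2}}+1=\mathcal O\!\left(\frac K{\epsilon_{1,2}}\log T\right).$$

**Analysis approach.** Section 5 defines an event $\mathcal G$ on which all estimates are accurate, and shows that it fails with probability at most $\delta$. Sections 6, 7 and 8 then prove the following three lemmas. The first two are deterministic, and the third does not involve $\mathcal G$.

**Lemma 1.** *On $\mathcal G$, the best bandit is not eliminated within the first $T$ comparisons.*

**Lemma 2.** *On $\mathcal G$, a match between $b_i$ and $b_j$ contributes at most $37L/\rho$ to $R_T$, where $\rho=\max\{\epsilon_{1,i},\epsilon_{1,j}\}\ge\epsilon_{1,2}$.*

**Lemma 3.** $\mathbf E[M]\le10K$.

**Proof of Theorem 1.** On $\mathcal G$, exploitation costs nothing by Lemma 1, and exploration costs at most $37LM/\epsilon_{1,2}$ by Lemma 2. Off $\mathcal G$ we use $R_T\le T$. By Lemma 3,

$$\mathbf E[R_T]\le\frac{37L}{\epsilon_{1,2}}\,\mathbf E[M]+T\delta\le\frac{370\,KL}{\epsilon_{1,2}}+1.\qquad\square$$

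The statement in [13] also mentions $R_T^{IF}$, the part of the regret incurred during exploration. This equals $R_T$ on $\mathcal G$, so $\mathbf E[R_T^{IF}]\le\mathbf E[R_T]\le\mathbf E[R_T^{IF}]+1$, and likewise for weak regret.

## 5. Confidence intervals

Draw in advance an infinite sequence of independent outcomes for each unordered pair of bandits, and let IF read from these sequences. Then $\hat\epsilon_{j,i}(t)=-\hat\epsilon_{i,j}(t)$ is defined for all $i\ne j$ and all $t\ge1$. Every match ends almost surely, since $\hat\epsilon_{j,i}(t)\to\epsilon_{j,i}\neq0$ and $c_t\to0$.

Let $\mathcal G$ be the event that the estimates are accurate to within *half* the radius used by the algorithm:

$$|\hat\epsilon_{j,i}(t)-\epsilon_{j,i}|<c_t/2\qquad\text{for all } i\ne j \text{ and all } t\le T.$$

Hoeffding's inequality [7] states that an average of $t$ independent $[0,1]$-valued variables deviates from its mean by $x$ or more with probability at most $2e^{-2tx^2}$. For $x=c_t/2$ this bound is $2\delta^2$. Therefore

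$$P(\mathcal G^c)\le\binom K2\cdot T\cdot2\delta^2\le\delta.$$

## 6. Mistake bound

**Proof of Lemma 1.** On $\mathcal G$, for any pair and any $t\le T$,

$$\hat\epsilon_{k,i}(t)\ge c_t\quad\Longrightarrow\quad\epsilon_{k,i}>c_t/2. \tag{3}$$

Thus a bandit is dropped or discarded only in favor of a better one, which cannot happen to $b_1$. If $b_k$ is promoted over $b_i$ after sweep $t$, then (1) and (3) give $\epsilon_{1,i}\ge\epsilon_{k,i}>c_t/2$. Hence $\hat\epsilon_{1,i}(t)>0$, and $b_1$ is not pruned. $\square$

## 7. Regret per match

**Proof of Lemma 2.** Let $b_i$ be the incumbent, and suppose that $t+1$ comparisons of the match fall within the horizon. Each costs $\rho$.

Suppose $t\ge1$. After sweep $t$, the challenger $b_j$ was not dropped, so $\hat\epsilon_{i,j}(t)<c_t$. Nobody was promoted, and $b_1$ was still present by Lemma 1, so either $i=1$ or $\hat\epsilon_{1,i}(t)<c_t$. On $\mathcal G$, both $\epsilon_{i,j}$ and $\epsilon_{1,i}$ are therefore less than $3c_t/2$, and (2) gives $\rho<3c_t$.

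This means that $t\le36L/\rho^2$, which also holds for $t=0$. The match costs $(t+1)\rho\le36L/\rho+\rho\le37L/\rho$. $\square$

## 8. Expected regret bound

It remains to count the matches.

**Lemma 4.** *Condition on any history up to the start of a round, and let $n=|W|$.*

*(a) Each challenger worse than the incumbent leaves $W$ in this round with probability at least $1/4$.*

*(b) The expected number of challengers better than the one promoted in this round is at most $n/2$. (This number is zero if nobody is promoted.)*

**Proof.** Let $b_i$ be the incumbent. Every earlier comparison involved an incumbent that has since been discarded. The sequences used in this round are therefore unread, and remain independent with their original distributions.

For $b_j\in W$, consider the first $t$ with $|\hat\epsilon_{j,i}(t)|\ge c_t$. Put $\tau_j=t$ if this estimate is positive, and $\tau_j=\infty$ otherwise. The time $\tau_j$ depends only on the sequence of $b_j$ against $b_i$. If all these times are infinite, every challenger is dropped. Otherwise a uniformly random minimizer of $\tau_j$ is promoted after sweep $\min_j\tau_j$.

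(a) Let $b_j$ be a challenger with $j>i$, and fix $t\ge1$. With probability at least $1/2$, it wins at most half of its first $t-1$ comparisons, since this is true even of a fair coin. Independently, it loses the next one with probability at least $1/2$. Thus $P(\hat\epsilon_{j,i}(t)\ge0)\le3/4$.

Let $\sigma=\min_{k\ne j}\tau_k$, with $\min\emptyset=\infty$. For $b_j$ to stay in $W$, another challenger must be promoted and $b_j$ must escape pruning. This requires $\sigma<\infty$ and $\hat\epsilon_{j,i}(\sigma)\ge0$. Since $\sigma$ is independent of the sequence of $b_j$, this event has probability at most $3/4$.

(b) Let $p_j$ be the probability that $b_j$ is promoted. We claim that $p_j\ge p_k$ for challengers with $j<k$.

By (1), we can lower the winning probability of $b_j$ to that of $b_k$ by independently turning each of its wins into a loss with a suitable probability. No estimate $\hat\epsilon_{j,i}(t)$ increases, so $\tau_j$ does not decrease, and the other times are unchanged. The new promotion probabilities therefore satisfy $p_j'\le p_j$ and $p_k'\ge p_k$. But $p'_j=p'_k$ by symmetry, which proves the claim.

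Summing over pairs of challengers, the expectation in (b) is

$$\sum_{j<k}p_k\le\sum_{j<k}\frac{p_j+p_k}2=\frac{n-1}2\sum_kp_k\le\frac n2.\qquad\square \tag{4}$$

**Proof of Lemma 3.** Let $A_r$ and $B_r$ count the challengers at the start of round $r$ that are, respectively, better and worse than the incumbent. Both are zero if there is no round $r$. Then $M=\sum_r(A_r+B_r)\le K^2$.

Each bandit leaves $W$ at most once, so Lemma 4(a) gives $\frac14\sum_r\mathbf E[B_r]\le K$. Lemma 4(b) gives $\mathbf E[A_{r+1}]\le\frac12\mathbf E[A_r+B_r]$, and $A_1\le K$. Adding these bounds,

$$\mathbf E[M]=\sum_r\mathbf E[B_r]+\mathbf E[A_1]+\sum_r\mathbf E[A_{r+1}]\le4K+K+\tfrac12\mathbf E[M].$$

Hence $\mathbf E[M]\le10K$. $\square$

This completes the proof of Theorem 1.

## 9. High probability exploration bound

In [13] the random walk also yields a high probability bound. Lemma 4 serves this purpose too.

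**Corollary 1.** *For $0<\eta<1$, with probability at least $1-\delta-\eta$,*

$$R_T=\mathcal O\!\left(\frac{K\log(K/\eta)}{\epsilon_{1,2}}\log T\right).$$

**Proof.** Put $N_r=A_r+B_r$, which is nonincreasing in $r$. By the two parts of Lemma 4,

$$\mathbf E[N_{r+2}]\le\mathbf E[A_{r+1}+\tfrac34B_{r+1}]=\tfrac34\mathbf E[N_{r+1}]+\tfrac14\mathbf E[A_{r+1}]\le\tfrac78\mathbf E[N_r].$$

For $m=\lceil8\log(K/\eta)\rceil$, the probability of more than $2m$ rounds is thus at most $\mathbf E[N_{2m+1}]\le K(7/8)^m\le\eta$. Otherwise $M\le2mK$, and on $\mathcal G$ we apply Lemmas 1 and 2. $\square$

Taking $\eta=K^{-d}$ for fixed $d$, as in the proof of Lemma 8 of [13], gives that paper's rate $\mathcal O(K\log K\log T/\epsilon_{1,2})$.

## 10. Discussion of related work

Several ideas above come from Yue et al. [13]. They bound regret by the cost of a match times the number of matches, and use the presence of $b_1$ to limit the length of a round. They also split matches according to whether the challenger is better or worse than the incumbent, control the worse challengers through pruning, and prove that better challengers are more likely to be promoted.

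The new step is to use this last fact only through (4), which bounds the expected number of matches in terms of itself. The table shows what is replaced. Its lemma numbers refer to [13].

| Task | In [13] | Here |
|---|---|---|
| The best bandit survives | Separate concentration arguments for matches and pruning (Lemmas 4, 6) | One event at half the radius |
| Cost of a match | A tail bound on match length and three cases (Lemmas 4, 5) | $\rho<3c_t$ on the same event |
| Better challengers are promoted more often | A likelihood ratio over swapped histories (Lemma 12) | Turning wins into losses |
| Matches with better challengers | A random walk, a coupling from a maximum flow, and harmonic sums (Proposition 1, Lemmas 7, 9, 13, 14) | Inequality (4) |

The short proof also settles two points that [13] passes over. Our count of matches is unconditional, so we never condition on the absence of mistakes, which could disturb independence. Moreover, the proof of Lemma 9 in [13] takes the pruning probability to be at least $1/2$ without argument. Our Lemma 4(a) allows for the survival of tied challengers and for the random length of a round.

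Changing the algorithm brings other work. The analysis of Beat the Mean [14] must handle scores whose means change with the active set, and must account for deleted comparisons. The reduction in [9] is brief, but it rests on the mirror descent analysis of [15].

## 11. Conclusion

The optimal regret bound for Interleaved Filter follows from one concentration event and two elementary properties of a single round. The count of matches can also be restricted to the best $m$ bandits, and Appendix B uses this to replace $K/\epsilon_{1,2}$ by $\sum_{j\ge2}1/\epsilon_{1,j}$. It would be interesting to know whether a similar count simplifies the analysis of other algorithms that keep an incumbent.

## Appendix A. Choosing among simultaneous winners

We show that step 3 needs a convention. Suppose that it always promotes the worst eligible challenger. Let $K$ be large, $T=K^3$, and $\epsilon_{i,j}=\frac12-\frac1{4T}$ for all $i<j$. Both modeling assumptions hold.

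With probability at least $\frac12\cdot\frac34$, the uniformly random first incumbent $b_i$ has $i>K/2$ and the better bandit wins every comparison that IF makes within the horizon. Each round then lasts $\lceil16L\rceil$ sweeps, after which all better challengers are eligible and none of them is pruned. The incumbents are therefore $b_i,b_{i-1},\dots,b_1$.

This takes at least $i(i-1)/2$ matches, and all of them fit within the horizon because $K^2\lceil16L\rceil\le T$. Each comparison costs at least $1/4$. Hence $\mathbf E[R_T]=\Omega(K^2\log T)$, although $\epsilon_{1,2}\ge1/4$.

## Appendix B. A bound in terms of the individual gaps

The following rate is known for other algorithms [9]. We have not seen it proved for IF.

**Theorem 2.** *In the setting of Theorem 1,*

$$\mathbf E[R_T]\le370L\sum_{j=2}^K\frac1{\epsilon_{1,j}}+1.$$

**Proof.** Fix $2\le m\le K$, and consider the first maximal run of consecutive rounds whose incumbents have index at most $m$. Whether a round belongs to this run is known at its start. Let $M_m$ count the matches in the run whose challenger also has index at most $m$.

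We repeat the proof of Lemma 3, counting only these matches. There are at most $m-1$ relevant challengers. By Lemma 4(a), matches with a worse challenger number at most $4(m-1)$ in expectation. The first round of the run has at most $m-1$ matches with a better challenger. By (4), restricted to challengers of index at most $m$, the later rounds have at most $\frac12\mathbf E[M_m]$ such matches in expectation. Hence $\mathbf E[M_m]\le10(m-1)$.

On $\mathcal G$, (3) shows that every promotion within the horizon improves the incumbent. So $M_m$ counts every match between two of $b_1,\dots,b_m$ that begins within the horizon.

Put $w_m=1/\epsilon_{1,m}$ and $w_{K+1}=0$. This sequence is nonincreasing. By Lemma 2, a match whose larger index is $k$ costs at most $37Lw_k=37L\sum_{m=k}^K(w_m-w_{m+1})$. Thus, on $\mathcal G$,

$$R_T\le37L\sum_{m=2}^K(w_m-w_{m+1})M_m.$$

The right side is always nonnegative, and its expectation is at most

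$$370L\sum_{m=2}^K(m-1)(w_m-w_{m+1})=370L\sum_{m=2}^Kw_m.$$

The complement of $\mathcal G$ adds at most $T\delta\le1$. $\square$
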